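\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\def\vv{{\mathbf v}}
\def\one{{\mathbf 1}}
\def\bA{{\mathbf A}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Positivity of Thomson's weighted taper]{Positivity and uniform boundedness of the weighted taper in Thomson's multitaper $F$-test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Up to normalization, the weighted taper in Thomson's multitaper $F$-test is the projection of the constant sequence onto the first $K$ discrete prolate spheroidal sequences (DPSS). We prove that for every length $N\ge2$, bandwidth $W\in(0,1/2)$ and $1\le K\le N$, the entries of this projection are strictly positive and bounded by an absolute constant. This inequality of Fej\'er--Jackson type shows that Thomson's amplitude estimate is always a convex combination of the demodulated data. We also show that the Fourier transform of the unit-norm taper is $O(|f|^{-1/2})$, uniformly in $N$, $W$ and $K$. The proof represents the taper exactly as a nonnegative mixture of low-pass filtered cumulative sums of the odd DPSS and, for odd $N$, the constant sequence.
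\end{abstract}

\maketitle

\section{Introduction}

Slepian \cite{Sl} introduced the discrete prolate spheroidal sequences (DPSS) and their Fourier transforms (DPSWF) as discrete counterparts of the prolate spheroidal wave functions (PSWF) of \cite{SP}. For recent non-asymptotic results on their eigenvalues and their size, see \cite{KRD,SB,GHM}. They are the tapers of Thomson's multitaper method \cite{Th,PW}. The numerator of Thomson's $F$-statistic combines them into a single taper, whose Fourier transform was recently studied by Wu \cite{Wu}. Here we look at this taper in the time domain and ask whether it is positive.

Fix a sample size $N\ge2$ and a bandwidth $W\in(0,1/2)$. Write $\vv_0,\dots,\vv_{N-1}\in\mathbb R^N$ for the orthonormal DPSS, and $U_k(0)=\sum_j\vv_{k,j}$ for the value of the $k$-th DPSWF at the origin. For $1\le K\le N$, set
\[
L:=\sum_{k=0}^{K-1}U_k(0)^2,\qquad w:=\frac1{\sqrt L}\sum_{k=0}^{K-1}U_k(0)\vv_k,\qquad \hat w(f):=\sum_{j=0}^{N-1}w_je^{-i2\pi fj}.
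\]
The unit vector $w$ is the \emph{weighted taper}. From data $X_0,\dots,X_{N-1}$, Thomson estimates the amplitude of a spectral line at $f$ by
\[
\tilde\mu(f)=\sum_{j=0}^{N-1}\frac{w_j}{\sqrt L}X_je^{-i2\pi fj},
\]
and the numerator of his $F$-statistic is $(K-1)L|\tilde\mu(f)|^2$.

The weights $w_j/\sqrt L$ sum to one. However, every $\vv_k$ with $k\ge1$ changes sign, so the definition does not prevent an observation from receiving a negative weight, or a disproportionately large one. Our main theorem says that neither ever happens.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for all $N\ge2$, $W\in(0,1/2)$ and $1\le K\le N$,
\begin{itemize}
\item $w_j>0$ for $j=0,\dots,N-1$;
\item $L^{-1/2}\le\max_jw_j\le CL^{-1/2}$;
\item $|\hat w(f)|<\hat w(0)=\sqrt L$ and $|\hat w(f)|\le C|f|^{-1/2}$ for $0<|f|\le1/2$.
\end{itemize}
\end{theorem}

In particular,
\begin{equation}\label{FJ}
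0<\sum_{k=0}^{K-1}U_k(0)\vv_{k,j}\le C .
\end{equation}
This is an analogue for the DPSS of the Fej\'er--Jackson--Gronwall inequality $\sum_{k=1}^n k^{-1}\sin k\phi>0$ on $(0,\pi)$; see \cite{As} for its history. For the sine tapers of \cite{RS}, positivity follows by partial summation from $\sum_{k=1}^n\sin(2k-1)\phi=\sin^2n\phi/\sin\phi$. We know of no such closed form for the DPSS, and we have not found \eqref{FJ} or its continuous version in the literature.

The closest earlier result is \cite[Theorem 1.1]{Wu}. In its latest version, it compares $|\hat w|$ with the Dirichlet kernel when $W=N^{-\beta}$, $N$ is large, and $0\le\lfloor2NW\rfloor-K=O(\log^2(NW))$. In that regime it gives finer information on $\hat w$ than our third item, but it does not address the sign or size of the entries of $w$. Theorem \ref{main} has no asymptotic hypothesis, so it also covers the small values of $NW$ and $K$ that are common in practice.

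The exponent $1/2$ cannot be lowered, as $K=N$ and $f=1/(2N)$ show. The lower bound in \eqref{FJ} cannot be replaced by a positive constant. Indeed, for $K=1$ and $W\to1/2$, the recurrence \eqref{rec} below shows that the sum tends to $2^{N-1}\binom{N-1}j/\binom{2N-2}{N-1}$. As $N\to\infty$, the minimum of this over $j$ tends to $0$ and the maximum tends to $\sqrt2$. We do not compute $C$, and we leave open whether \eqref{FJ} holds with $C=\sqrt2$.

\begin{corollary}\label{cor}
Let $N\ge2$ and $W\in(0,1/2)$.
\begin{itemize}
\item[(a)] If $d_0\ge\dots\ge d_{N-1}\ge0$ and $d_0>0$, all entries of $\sum_kd_kU_k(0)\vv_k$ lie in $(0,Cd_0]$.
\item[(b)] If a stationary series has spectral density $\sigma_0>0$ on $[-W,W]$ and $\sigma_1\ge\sigma_0$ elsewhere, the best linear unbiased estimator of its mean has positive weights.
\item[(c)] Call $\int_{W<|f|\le1/2}|\hat z(f)|^2df$ the leakage of $z\in\mathbb R^N$, and let $\varepsilon$ exceed the leakage of $\vv_0$. Among unit vectors with leakage at most $\varepsilon$, exactly one maximizes $\sum_jz_j$, and its entries are positive.
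\item[(d)] Let $\psi_k$ be the PSWF with parameter $c>0$, orthonormal in $L^2[-1,1]$. Then $0\le\sum_{k<K}\psi_k(x)\int_{-1}^1\psi_k\le C$ for all $K\ge1$ and $|x|\le1$.
\end{itemize}
\end{corollary}

Section \ref{sec:bg} collects known facts, Section \ref{sec:lem} contains the technical lemmas, and Section \ref{sec:pf} completes the proofs. The main idea is to trade the oscillating sum over even DPSS for a sum over odd DPSS with nonnegative coefficients (Lemma \ref{mix}). This substitute for a Christoffel--Darboux formula rests on the interlacing of the even and odd spectra of a symmetric Toeplitz matrix, a property studied in \cite{DG,Tr}. It then suffices to treat one odd DPSS at a time. We use Slepian's difference equation when the turning point lies inside the band, and his differential equation otherwise. Both arguments are in the tradition of the Sonin--P\'olya theorem \cite[\S7.31]{Sz} and Makai's comparison of areas \cite{Ma}. The first adapts a classical quadratic identity for third-order equations \cite{Gr}.

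Throughout, $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ involve only absolute constants.

\section{Mathematical Background}\label{sec:bg}

\subsection{The DPSS and their two equations}
Put $\omega:=2\pi W$, $t_j:=j-\frac{N-1}2$ and $M:=\frac{N^2-1}4$. Let $\one\in\mathbb R^N$ be the all-ones vector, and write $\tilde z(\phi):=\sum_jz_je^{it_j\phi}$ for $z\in\mathbb R^N$. The prolate matrix $\bA$ acts by
\begin{equation}\label{A}
(\bA z)_j=\frac1{2\pi}\int_{-\omega}^{\omega}\tilde z(\phi)e^{-it_j\phi}d\phi .
\end{equation}
We use the following facts from \cite{Sl}. We have $\bA\vv_k=\lambda_k\vv_k$ with $1>\lambda_0>\dots>\lambda_{N-1}>0$, and $\vv_{k,N-1-j}=(-1)^k\vv_{k,j}$. Moreover, $v=\vv_k$ satisfies
\begin{equation}\label{rec}
\tfrac12j(N-j)v_{j-1}+t_j^2\cos\omega\,v_j+\tfrac12(j+1)(N-1-j)v_{j+1}=\theta_kv_j ,
\end{equation}
where $\theta_0>\dots>\theta_{N-1}$. The off-diagonal coefficients in \eqref{rec} are positive and the row sums are at most $M$. By the Perron--Frobenius theorem, $\theta_0\le M$ and we may take $\vv_0$ positive. In particular $L>0$.

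Fix an odd $l\le N-1$ and a nonzero multiple $v$ of $\vv_l$. Set
\[
\lambda:=\lambda_l,\qquad \delta:=M\cos\omega-\theta_l,\qquad V(\phi):=-\sum_jv_j\sin(t_j\phi),
\]
so that $\tilde v=-iV$. Write $u:=\sin(\phi/2)$, $s:=\sin(\omega/2)$ and $r:=\sqrt{(M-\theta_l)/(2M)}>0$. The Fourier transform of \eqref{rec} is Slepian's equation
\begin{equation}\label{ode}
(pV')'+qV=0,\qquad p:=2(s^2-u^2),\quad q:=Mp+\delta=2M(r^2-u^2).
\end{equation}
Here $\delta<0$ exactly when $r<s$, that is, when the turning point lies inside the band. Define
\[
a:=\min(r,s),\qquad \phi_*:=2\arcsin a\le\omega,\qquad \nu:=\sqrt{q(0)/p(0)}=\sqrt M\,r/s .
\]
Since $V(0)=0$, we have $V'(0)\ne0$. \emph{We always scale $v$ so that $V'(0)=\nu$.} On $[0,\omega)$, the function $Y:=\sqrt{1-u^2/s^2}\,V$ satisfies
\begin{equation}\label{Y}
Y''+QY=0,\qquad Q:=\frac{N^2}4+\frac\delta p+\frac{\sin^2\omega}{4p^2}>\frac qp ,
\end{equation}
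with $Y(0)=0$ and $Y'(0)=\nu$.

\subsection{Two classical tools}
Every equation of the form $(pV')'+qV=0$ gives the Sonin identities
\begin{equation}\label{sonin}
\big[(pV')^2+pqV^2\big]'=(pq)'V^2,\qquad \Big[V^2+\frac pqV'^2\Big]'=-(pq)'\Big(\frac{V'}q\Big)^2 ,
\end{equation}
the second where $q\neq0$. We apply them to both \eqref{ode} and \eqref{Y}. We also use van der Corput's lemma \cite[Ch.~VIII, \S1.2]{St}: if $\Phi$ is real and smooth with $|\Phi''|\ge\Lambda>0$ on $[\alpha,\beta]$, then for $\chi\in C^1[\alpha,\beta]$,
\begin{equation}\label{vdc}
\Big|\int_\alpha^\beta e^{i\Phi}\chi\Big|\lesssim\Lambda^{-1/2}\Big(|\chi(\beta)|+\int_\alpha^\beta|\chi'|\Big).
\end{equation}

\section{Technical lemmas}\label{sec:lem}

We begin with the algebraic part. Define the cumulative sums
\[
S_j:=\sum_{m<j}v_m\quad(0\le j\le N),\qquad T_j:=S_j+S_{j+1}\quad(0\le j\le N-1),
\]
and put $F:=\tilde T$. The first lemma says that $T$ is an eigenvector of $\bA$ modulo constants.

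\begin{lemma}\label{cum}
The vector $T$ is symmetric, $F=V\cot(\phi/2)$, and $\sum_jT_j=2\nu$. There is $\rho>0$ with $\bA T=\lambda T+\rho\one$, and $\kappa:=(1-\lambda)/\rho$ satisfies
\begin{equation}\label{kappa}
\frac{2\pi\nu}\kappa\ge\int_0^\omega V^2\,(u^{-2}-s^{-2})\,d\phi .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Sigma:=\sum_{j=0}^NS_je^{i(t_j-1/2)\phi}$. Since $S_0=S_N=0$, we have $F=2\cos(\phi/2)\Sigma$ and $-iV=\tilde v=-2i\sin(\phi/2)\Sigma$. This proves the first sentence. By \eqref{A},
\begin{equation}\label{AT}
(\bA T)_j=\frac1\pi\int_0^\omega F\cos(t_j\phi)\,d\phi,\qquad (\bA v)_j=-\frac1\pi\int_0^\omega V\sin(t_j\phi)\,d\phi .
\end{equation}
As $\cot(\phi/2)(\cos t_{j+1}\phi-\cos t_j\phi)=-\sin t_j\phi-\sin t_{j+1}\phi$, we obtain
\[
(\bA T)_{j+1}-(\bA T)_j=\lambda(v_j+v_{j+1})=\lambda(T_{j+1}-T_j).
\]
So $\bA T-\lambda T=\rho\one$ for some real $\rho$. Pairing with $T$ gives
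\[
2\pi\nu\rho=\int_0^\pi(1_{[0,\omega]}-\lambda)V^2(u^{-2}-1)\,d\phi=\int_0^\pi(1_{[0,\omega]}-\lambda)V^2(u^{-2}-s^{-2})\,d\phi ,
\]
where the second equality uses $\langle(\bA-\lambda)v,v\rangle=0$. The last integrand is nonnegative on all of $(0,\pi]$. Keeping only $(0,\omega]$ proves $\rho>0$ and \eqref{kappa}.
\end{proof}

Our building blocks are the symmetric vectors
\begin{equation}\label{Psi}
\Psi_l:=\kappa\bA T=(1-\lambda)\one+\lambda\kappa T .
\end{equation}
When $N$ is odd, we also set $\lambda_N:=0$ and $\Psi_N:=\one$. Let $\mathcal E$ be the set of even $k$ with $0\le k\le N-1$, and $\mathcal O$ the set of odd $l$ with $1\le l\le N$. These sets have the same size. Pairing $\bA T=\lambda T+\rho\one$ with $\vv_k$ gives
\begin{equation}\label{coef}
\langle\Psi_l,\vv_k\rangle=\frac{\lambda_k(1-\lambda_l)}{\lambda_k-\lambda_l}U_k(0)\qquad(k\in\mathcal E,\ l\in\mathcal O),
\end{equation}
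the case $l=N$ being trivial.

\begin{lemma}[Mixture formula]\label{mix}
For each $1\le K\le N$ there are $\gamma_l\ge0$ with $0<\sum_{l\in\mathcal O}\gamma_l\le1$ such that
\[
\sum_{k=0}^{K-1}U_k(0)\vv_k=\sum_{l\in\mathcal O}\gamma_l\Psi_l .
\]
\end{lemma}

\begin{proof}
The even and odd eigenvalues interlace and the largest is even, so
\[
H(\zeta):=\frac{\prod_{l\in\mathcal O}(\zeta-\lambda_l)}{\prod_{k\in\mathcal E}(\zeta-\lambda_k)}=1+\sum_{k\in\mathcal E}\frac{\beta_k}{\zeta-\lambda_k}\qquad\text{with all }\beta_k>0 .
\]
Thus $H'(\lambda_l)<0$ for $l\in\mathcal O$, and $H(0)\ge0$. Let $P(\zeta)$ be the sum of $\frac{\beta_k}{\lambda_k(\zeta-\lambda_k)}$ over $k\in\mathcal E$ with $k<K$, and let $P^c(\zeta)$ be the sum over the remaining $k\in\mathcal E$. Then
\begin{equation}\label{PP}
P(\zeta)+P^c(\zeta)=\frac{H(\zeta)-H(0)}\zeta .
\end{equation}
At $\lambda_k$, $k\in\mathcal E$, the function $P/H$ has a removable singularity with value $1_{\{k<K\}}/\lambda_k$. It also vanishes at infinity. Hence
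\[
\frac{P(\zeta)}{H(\zeta)}=\sum_{l\in\mathcal O}\gamma_l\frac{1-\lambda_l}{\zeta-\lambda_l},\qquad \gamma_l:=\frac{P(\lambda_l)}{(1-\lambda_l)H'(\lambda_l)} .
\]
By \eqref{coef}, $\langle\sum_l\gamma_l\Psi_l,\vv_k\rangle=1_{\{k<K\}}U_k(0)$ for even $k$. For odd $k$ both sides vanish. This proves the formula.

If $l\ge K$, every term of $P(\lambda_l)$ is negative. If $l<K$, then $\lambda_l>0$ and $P^c(\lambda_l)\ge0$, so \eqref{PP} gives $P(\lambda_l)\le-H(0)/\lambda_l\le0$. In both cases $\gamma_l\ge0$. Finally $\sum_l\gamma_l=P(1)/H(1)$, and $0<P(1)\le H(1)$ by \eqref{PP}.
\end{proof}

It remains to study each $\Psi_l$, for which we need two lemmas on $V$. Let $\phi_0$ be the first zero of $V$ in $(0,\omega)$, with $\phi_0:=\omega$ if there is none.

\begin{lemma}\label{lobe}
The function $V/u$ is nonincreasing on $(0,\phi_0]$. In particular $0\le V\le\nu\phi$ there.
\end{lemma}

\begin{proof}
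A computation gives $(pu')'=-(\frac34p+1-s^2)u$. So $\Delta:=p(V'u-Vu')$ satisfies
\[
\Delta'=-\big[(M-\tfrac34)p+\delta-1+s^2\big]uV .
\]
The bracket is nonincreasing because $M\ge\frac34$, and $uV>0$ on $(0,\phi_0)$. Hence $\Delta'$ can only change sign from negative to positive, and $\Delta$ attains its maximum over $[0,\phi_0]$ at an endpoint. Since $\Delta(0)=0$ and $\Delta(\phi_0)\le0$, we get $\Delta\le0$.
\end{proof}

Part (a) of the next lemma is an envelope bound of the same kind as \cite[Theorem 3]{SB}. We prove the form that we need.

\begin{lemma}\label{size}
\begin{itemize}
\item[(a)] $V^2\le(1-u^2/a^2)^{-1}$ on $[0,\phi_*)$.
\item[(b)] If $\delta<0$, then $|V|\le|V(\phi_*)|$ on $[\phi_*,\pi]$, and $\int_{\phi_*}^\omega(\phi-\phi_*)|F|\,d\phi\le1/\nu$.
\item[(c)] $\nu\phi_*\ge\sqrt2$, and hence $\nu a\gtrsim1$.
\item[(d)] Let $\Theta(\phi):=\int_0^\phi\sqrt{q/p}$. For $0\le u\le a/2$, we have $\Theta\asymp\nu\phi$ and $V=\sin\Theta+O(u^2/a^2)$.
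\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix $\phi<\phi_*$ and let $\bar\phi$ minimize $Q$ on $[0,\phi]$, where $Q>0$. Since $Q$ is a convex function of the increasing quantity $1/p$, it decreases on $[0,\bar\phi]$ and increases on $[\bar\phi,\phi]$. Apply the two identities \eqref{sonin} to \eqref{Y}, the first on $[0,\bar\phi]$ and the second on $[\bar\phi,\phi]$. This gives $Y(\phi)^2\le\nu^2/Q(\bar\phi)$. Now
\begin{equation}\label{qp}
\frac qp=\nu^2\,\frac{1-u^2/r^2}{1-u^2/s^2}.
\end{equation}
If $r\ge s$, this is at least $\nu^2$, so $Q(\bar\phi)\ge\nu^2$. If $r<s$, it is decreasing, so $Q(\bar\phi)\ge(q/p)(\phi)$. Both cases give (a).

(b) On $[\phi_*,\omega]$ we have $(pVV')'=pV'^2-qV^2\ge0$, with equality only at isolated points, and $pVV'$ vanishes at $\omega$. So $VV'<0$ on $[\phi_*,\omega)$. Thus $V$ keeps its sign there and $|V|$ decreases. On $(\omega,\pi]$, both $p$ and $q$ are negative and $pq$ increases, so the second identity in \eqref{sonin} gives $|V|\le|V(\omega)|$.

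The first identity in \eqref{sonin}, used on $[0,\phi_*]$, gives $|pV'|(\phi_*)\le p(0)\nu$. Integrating \eqref{ode} over $[\phi_*,\omega]$ and dividing by $q(0)$, we find
\[
\int_{\phi_*}^\omega(u^2/r^2-1)|V|\,d\phi\le1/\nu .
\]
By concavity of $u$, on this interval $u^2/r^2-1\ge2(u-r)/u\ge(\phi-\phi_*)\cot(\phi/2)$. This proves (b).

(c) The function $pV'$ has a first positive zero $\phi_2\le\phi_*$. Indeed, $p(\phi_*)=0$ if $\delta\ge0$, and $VV'(\phi_*)<0$ if $\delta<0$. Also $\phi_2\le\phi_0$. By Lemma \ref{lobe},
\[
p(0)\nu=\int_0^{\phi_2}qV\,d\phi\le\tfrac12q(0)\nu\phi_*^2 .
\]

(d) The first claim follows from \eqref{qp}. Write $V=R\sin\vartheta$ and $\sqrt{p/q}\,V'=R\cos\vartheta$, with $R(0)=1$ and $\vartheta(0)=0$. Then
\[
\vartheta'=\sqrt{\frac qp}+\frac{(pq)'}{4pq}\sin2\vartheta,\qquad \frac{R'}R=-\frac{(pq)'}{2pq}\cos^2\vartheta .
\]
Since $pq$ decreases, $\int_0^\phi|(pq)'|/(pq)=\log\frac{p(0)q(0)}{p(\phi)q(\phi)}=O(u^2/a^2)$. So $\vartheta-\Theta$ and $R-1$ are both $O(u^2/a^2)$.
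\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec:pf}

We prove the analogue of each assertion for $\Psi_l$, with $l\le N-1$ odd, and then apply Lemma \ref{mix}. Positivity takes two lemmas. For $\delta=0$ and $N\to\infty$, \eqref{rec} becomes the Legendre recurrence, so the first is a relative of Fej\'er's theorem that partial sums of Legendre polynomials are nonnegative \cite[(1.2)]{As}.

\begin{lemma}[Positivity when the turning point is in the band]\label{pos1}
If $\delta\le0$, all entries of $T$, and hence of $\Psi_l$, are positive.
\end{lemma}

\begin{proof}
Put $h_j:=M-t_j^2$, $b_j:=-t_j/h_j$ and $m_j:=2+2\cos\omega-2\delta/h_j$. Note that $b_0=1$ and $b_{-1}=-1$. We have $j(N-j)=h_j+t_j$ and $(j+1)(N-1-j)=h_j-t_j$. Multiplying \eqref{rec} by $2/h_j$ and using $T_{j+1}-T_j=v_j+v_{j+1}$, we obtain
\begin{equation}\label{third}
(1+b_j)(T_{j+1}-T_j)+(1-b_j)(T_j-T_{j-1})=m_j(S_{j+1}-S_j),
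\end{equation}
where the second term is absent for $j=0$.

Let $n\ge0$ satisfy $n+1\le(N-1)/2$. For $0\le j\le n+1$ we have $h_j>0$ and $b_j\ge0$, and $m_j$ is positive and nonincreasing. Multiply \eqref{third} by $T_j=S_j+S_{j+1}$ and sum over $0\le j\le n$. The right side becomes
\[
\sum_{j=0}^nm_j(S_{j+1}^2-S_j^2)=m_nS_{n+1}^2+\sum_{j=0}^{n-1}(m_j-m_{j+1})S_{j+1}^2\ge0 .
\]
Therefore
\[
(1+b_n)T_nT_{n+1}\ge2\sum_{j=0}^nb_jT_j^2-\sum_{j=0}^{n-1}(b_j+b_{j+1})T_jT_{j+1}.
\]
In the last sum use $2T_jT_{j+1}\le\frac{h_{j+1}}{h_j}T_j^2+\frac{h_j}{h_{j+1}}T_{j+1}^2$. For $0\le j\le n$, the resulting coefficient of $T_j^2/h_j$ is at least
\[
2b_jh_j-\tfrac12(b_j+b_{j+1})h_{j+1}-\tfrac12(b_j+b_{j-1})h_{j-1}=b_j .
\]
For $j=0$ the third term on the left is zero, and for $j=n$ including the second term only lowers the coefficient. The equality holds because $b_jh_j$ is linear in $j$ and $h_{j+1}+h_{j-1}=2h_j-2$. Thus
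\[
(1+b_n)T_nT_{n+1}\ge T_0^2/h_0>0,
\]
since $T_0=v_0\ne0$ by \eqref{rec}. By symmetry, all $T_j$ are nonzero and have the same sign. Their sum is $2\nu>0$.
\end{proof}

When $\delta>0$ the vector $T$ may change sign, and we work with $\bA T$ instead.

\begin{lemma}[Positivity in the remaining case]\label{pos2}
If $\delta\ge0$, then $\int_0^\omega F\cos(t\phi)\,d\phi>0$ for all $0\le t\le N/2$. Hence all entries of $\Psi_l$ are positive.
\end{lemma}

\begin{proof}
The second claim follows from the first by \eqref{AT} and \eqref{Psi}. Put $x:=u/s$ and $g(x):=1/(x\sqrt{1-x^2})$. Then $F\,d\phi=2gY\,dx$, so we must show that
\[
I:=\int_0^1g(x)\,Y\cos(t\phi)\,dx>0 .
\]
Primes still denote derivatives in $\phi$. By \eqref{Y}, $Q>t^2$ and $Q'\ge0$ on $[0,\omega)$.

\emph{Step 1: nonincreasing weights.} Let $E:=\sqrt{Y'^2+QY^2}>0$ and $Z:=Y'\cos t\phi+tY\sin t\phi$. Then $E'=Q'Y^2/(2E)$ and $Z'=-(Q-t^2)Y\cos t\phi$. By the Cauchy--Schwarz inequality, $Z^2\le E^2-(Q-t^2)Y^2$, whence
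\[
\frac{E-Z}{Q-t^2}\ge\frac{Y^2}{2E}\ge0 .
\]
It follows that
\[
\Big(\frac{E-Z}{Q-t^2}\Big)'=Y\cos t\phi+\frac{Q'}{Q-t^2}\Big(\frac{Y^2}{2E}-\frac{E-Z}{Q-t^2}\Big)\le Y\cos t\phi .
\]
Since $E(0)=Z(0)$, we get $\int_0^\alpha Y\cos(t\phi)\,d\phi\ge0$ for all $\alpha\in[0,\omega]$. The factor $dx/d\phi$ is positive and decreasing. By the second mean value theorem,
\begin{equation}\label{smv}
\int_0^1g_1(x)\,Y\cos(t\phi)\,dx\ge0
\end{equation}
for every bounded, nonnegative, nonincreasing $g_1$.

\emph{Step 2: the first rise of $Y$.} Since $Y(0)=Y(\phi_0)=0$, the derivative $Y'$ has a first zero $\phi_1\in(0,\phi_0)$. Put $x_1:=x(\phi_1)$ and $Y_1:=Y(\phi_1)>0$. The second identity in \eqref{sonin} gives $|Y|\le Y_1$ on $[0,\omega]$.

By Lemma \ref{lobe}, on $(0,\phi_0)$ the function $Y$ is the product of $x\sqrt{1-x^2}$ and a positive nonincreasing function. Hence
\[
x_1\le1/\sqrt2,\qquad Y\ge Y_1x/x_1\quad\text{on }[0,\phi_1].
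\]
As $Q>t^2$, Sturm comparison with $\sin t\phi$ gives $t\phi_1\le\pi/2$. Concavity of $x(\phi)$ gives $\phi/\phi_1\le x/x_1$ on $[0,\phi_1]$. So $\cos t\phi\ge\cos\frac{\pi x}{2x_1}\ge0$ there.

\emph{Step 3: splitting the weight.} The function $g$ decreases to the value $2$ at $x=1/\sqrt2$ and then increases. Write $g=g_0+g_1+g_2$, where
\[
g_0:=(g-g(x_1))1_{\{x<x_1\}},\qquad g_2:=(g-2)1_{\{x>1/\sqrt2\}} .
\]
Both are nonnegative, and the remainder $g_1$ is bounded, positive and nonincreasing. By Step 2, with $x=x_1\xi$,
\begin{align*}
\int_0^1g_0Y\cos(t\phi)\,dx&\ge Y_1\int_0^1\Big(\frac1{\sqrt{1-x_1^2\xi^2}}-\frac\xi{\sqrt{1-x_1^2}}\Big)\cos\frac{\pi\xi}2\,d\xi\\
&\ge Y_1\int_0^1(1-\sqrt2\,\xi)\cos\frac{\pi\xi}2\,d\xi\\
&=Y_1\Big(\frac2\pi-\frac{2\sqrt2}\pi+\frac{4\sqrt2}{\pi^2}\Big)>0.309\,Y_1 .
\end{align*}
On the other hand,
\[
\int_0^1g_2|Y|\,dx\le Y_1\big(\log(1+\sqrt2)-2+\sqrt2\big)<0.296\,Y_1 .
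\]
Together with \eqref{smv}, these bounds give $I>0$.
\end{proof}

\begin{lemma}[Upper bound]\label{upper}
We have $\kappa\lesssim1$ and $\max_j\Psi_{l,j}\lesssim1$.
\end{lemma}

\begin{proof}
By Lemma \ref{size}(c) and (d), there is an absolute $\epsilon>0$ such that $u\le a/2$ and $V\gtrsim\nu\phi$ for $0\le\phi\le\epsilon/\nu$. The right side of \eqref{kappa} is therefore $\gtrsim\nu$, and $\kappa\lesssim1$.

By \eqref{AT}, it remains to bound $\int_0^\omega F\cos(t\phi)\,d\phi$ uniformly in $t\in\mathbb R$. Let $\phi_3:=2\arcsin(a/2)\le\pi/3$, and split the integral at $\phi_3$ and $\phi_*$.

The range $(\phi_*,\omega]$ is empty unless $\delta<0$. In that case Lemma \ref{pos1} gives $|F|\le F(0)=2\nu$. Using this for $\phi\le\phi_*+1/\nu$ and Lemma \ref{size}(b) beyond, we get $\int_{\phi_*}^\omega|F|\le3$. Next, Lemma \ref{size}(a) gives
\[
\int_{\phi_3}^{\phi_*}|F|\,d\phi\le\int_{a/2}^a\frac{2\,du}{u\sqrt{1-u^2/a^2}}\lesssim1 .
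\]

On $[0,\phi_3]$, Lemma \ref{size}(d) gives $F=2\phi^{-1}\sin\Theta+O(\phi/a^2)$, and the error integrates to $O(1)$. With $\Gamma:=\Theta-\nu\phi$, it thus suffices to bound
\[
\int_0^{\phi_3}\sin\big(\tau\phi+\Gamma(\phi)\big)\frac{d\phi}\phi
\]
uniformly in $\tau\in\mathbb R$. We use the standard dyadic argument for such integrals. We have $\Gamma(0)=\Gamma'(0)=0$. Differentiating the square root of \eqref{qp} shows that $|\Gamma''|\asymp\eta\phi$ on $[0,\phi_3]$, where $\eta:=\nu|s^{-2}-r^{-2}|$. In particular $|\Gamma|\lesssim\eta\phi^3$.

On the part where $\phi\le\eta^{-1/3}$, which is everything if $\eta=0$, deleting $\Gamma$ costs $O(1)$ and leaves a bounded sine integral. For $\sigma=2^n\eta^{-1/3}$ with $n\ge0$, \eqref{vdc} bounds the integral over $[\sigma,2\sigma]\cap[0,\phi_3]$ by $O(\sigma^{-1}(\eta\sigma)^{-1/2})=O(2^{-3n/2})$. Summing over $n$ finishes the proof.
\end{proof}

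\begin{lemma}[Decay in frequency]\label{decay}
Let $L_l:=\sum_j\Psi_{l,j}$. Then $u\,|\tilde\Psi_l(\phi)|^2\lesssim L_l$ for $0<\phi\le\pi$.
\end{lemma}

\begin{proof}
Write $D_n(\phi):=\sin(n\phi/2)/\sin(\phi/2)$. By \eqref{Psi},
\[
\tilde\Psi_l=(1-\lambda)D_N+\lambda\kappa F,\qquad L_l=(1-\lambda)N+2\lambda\kappa\nu .
\]
Since $uD_N^2\le N$ and $\kappa\lesssim1$, the claim holds wherever $uF^2\lesssim\nu$. This covers $u\le a/2$, where Lemma \ref{size}(c) and (d) give $|V|\lesssim\min(1,\nu u)$.

To treat $u\ge a/2$, put $G:=uF=V\cos(\phi/2)$. For $0\le\phi<\phi_*$,
\[
a-u=2\cos\tfrac{\phi_*+\phi}4\,\sin\tfrac{\phi_*-\phi}4\gtrsim(\phi_*-\phi)\cos(\phi/2).
\]
So Lemma \ref{size}(a) gives
\begin{equation}\label{G}
G(\phi)^2\lesssim\frac{\phi_*}{\phi_*-\phi}\qquad(0\le\phi<\phi_*).
\end{equation}

\emph{Case $\delta<0$.} Let $\phi_-:=\phi_*-1/\nu$, which is positive by Lemma \ref{size}(c). By Lemma \ref{size}(b), the maximum $V_m$ of $|V|$ on $[\phi_-,\pi]$ is attained at some $\phi_m\in[\phi_-,\phi_*]$. If $\phi_m>\phi_-$, then $V'(\phi_m)=0$. Since $q$ decreases and $q/p\le\nu^2$, for $\phi\in[\phi_-,\phi_m]$ we then have
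\[
|V'(\phi)|=\frac1{p(\phi)}\Big|\int_\phi^{\phi_m}qV\Big|\le\nu^2V_m(\phi_m-\phi).
\]
In either event $|V(\phi_-)|\ge V_m/2$, so $|G|\le2|G(\phi_-)|$ on $[\phi_-,\pi]$. With \eqref{G}, this gives $G^2\lesssim\nu a$ on all of $[0,\pi]$. Hence $uF^2=G^2/u\lesssim\nu$ for $u\ge a/2$.

\emph{Case $\delta\ge0$.} Now $\phi_*=\omega$ and $\nu\ge\sqrt M\gtrsim N$. As $\kappa\lesssim1$, it follows that $L_l\gtrsim\kappa N\gtrsim\kappa^2N$. Summation by parts, followed by \eqref{A} applied to $\Psi_l=\kappa\bA T$, gives
\[
u|\tilde\Psi_l(\phi)|\le\Psi_{l,0}+\frac\kappa{2\pi}\int_{-\omega}^\omega|G(\alpha)|\,|D_{N-1}(\phi-\alpha)|\,d\alpha .
\]
By \eqref{G} and the Hardy--Littlewood rearrangement inequality, the integral is
\[
\lesssim\int_0^\infty\sqrt{\omega/\sigma}\,\min(N,1/\sigma)\,d\sigma\lesssim\sqrt{N\omega}.
\]
For $u\ge a/2$ we have $\omega\lesssim u$, so Lemma \ref{upper} yields $u|\tilde\Psi_l|\lesssim1+\sqrt{uL_l}$. This proves the claim when $uL_l\ge1$. When $uL_l<1$, it follows from $|\tilde\Psi_l|\le L_l$, which holds because $\Psi_l$ is positive.
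\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemmas \ref{pos1}--\ref{decay}, each $\Psi_l$ has entries in $(0,C]$ and satisfies $u|\tilde\Psi_l|^2\lesssim L_l$. For odd $N$ the same is true of $\Psi_N=\one$, with $L_N=N$. Lemma \ref{mix} gives $\sqrt L\,w=\sum_l\gamma_l\Psi_l$, and \eqref{FJ} follows. Since $\sum_jw_j=\sqrt L$, we also have $1=\sum_jw_j^2\le\sqrt L\max_jw_j$. This proves the first two items.

Positivity and the strict triangle inequality give $|\hat w(f)|<\hat w(0)$ for $0<|f|\le1/2$. Finally, $\sum_l\gamma_lL_l=L$ and $\sum_l\gamma_l\le1$. With $\phi=2\pi|f|$, so that $u\ge2|f|$, the Cauchy--Schwarz inequality gives
\[
\sqrt L\,|\hat w(f)|\le\sum_l\gamma_l|\tilde\Psi_l(\phi)|\lesssim u^{-1/2}\sum_l\gamma_l\sqrt{L_l}\le\sqrt{\frac L{2|f|}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) With $d_N:=0$, the vector equals $\sum_{K=1}^N(d_{K-1}-d_K)\sum_{k<K}U_k(0)\vv_k$. Apply \eqref{FJ}.

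(b) The weights are a positive multiple of $(\sigma_0\bA+\sigma_1(\mathbf I-\bA))^{-1}\one$. Apply (a) with $d_k=(\sigma_0\lambda_k+\sigma_1(1-\lambda_k))^{-1}$.

(c) The leakage of a unit vector $z$ is $1-\langle z,\bA z\rangle$. If $\one/\sqrt N$ is admissible, it is the unique maximizer. Otherwise, for $\zeta>\lambda_0$ let $z_\zeta$ be the unit vector in the direction of $(\zeta-\bA)^{-1}\one$. It is positive by (a). It tends to $\vv_0$ as $\zeta\downarrow\lambda_0$ and to $\one/\sqrt N$ as $\zeta\to\infty$, so its leakage equals $\varepsilon$ for some $\zeta$. Every admissible $z$ then satisfies
\[
\langle z,(\zeta-\bA)z\rangle\le\langle z_\zeta,(\zeta-\bA)z_\zeta\rangle .
\]
The Cauchy--Schwarz inequality for the positive definite matrix $\zeta-\bA$ gives $\langle\one,z\rangle\le\langle\one,z_\zeta\rangle$, with equality only if $z=z_\zeta$.

(d) Take $W=c/(\pi N)$ and identify $\mathbb R^N$ with the step functions on $N$ equal subintervals of $[-1,1]$. Then $\bA$ becomes an integral operator whose kernel converges uniformly to $\frac{\sin c(x-y)}{\pi(x-y)}$ as $N\to\infty$. The limit operator has simple positive eigenvalues, with eigenfunctions $\psi_k$ \cite{SP}. So the spectral projections onto the $K$ largest eigenvalues converge in norm. Applying them to the constant function and using \eqref{FJ} proves the bounds almost everywhere, and continuity gives them everywhere.
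\end{proof}

\end{document}
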